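# Doing-it-All with Restarts: The Trade-off between Work and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *Do-All* problem of performing $t$ tasks on $p$ synchronous message-passing processors that may crash and restart with no memory. Multicast is not assumed to be reliable. The *effort* of an algorithm is its work (available processor steps) plus its number of messages, both counted until completion is known.

Suppose that there are at most $f$ restarts and that at least $q\ge1$ processors never crash. For $t\ge p$ and $f\le pt/q$, we determine the optimal effort up to factors polylogarithmic in $p$. Against adaptive adversaries it is $t+\sqrt{fpt/q}$, and a constructive deterministic algorithm attains it without knowing $f$ or $q$. For randomized algorithms with known $f$ and $q$ against oblivious adversaries, it is $t+f+(fpt^2/q)^{1/3}$. Both lower bounds follow from polynomial trade-offs between work and communication.

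We also consider systems in which every processor may crash, provided that some processor stays up through any three consecutive rounds. There we give a constructive deterministic algorithm with work $t+p+f$ and $t+p+fp$ messages, up to polylogarithmic factors.

## 1 Introduction

In the *Do-All* problem, $p$ failure-prone processors must perform $t$ similar, independent and idempotent tasks. An algorithm pays for its *work* $\mathcal W$, which counts every step of every operational processor, and for its *communication* $\mathcal M$, which counts point-to-point messages. The sum $\mathcal W+\mathcal M$ is called *effort*.

Chlebus, Gąsieniec, Kowalski and Schwarzmann [3] motivated the study of effort by the expectation that each of these resources can be saved only at the expense of the other. With permanent crashes there turned out to be no polynomial trade-off, since effort $O(t+p^{1+\varepsilon})$ is attainable for every $\varepsilon>0$ [12].

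Much less is known when crashed processors may restart. The only efficient algorithm for this setting listed in [3] is that of Chlebus, De Prisco and Shvartsman [2]. It requires reliable multicast, and its message bound includes $p$ messages for every failure. With $p$ failures, this bound is quadratic.

We show that restarts create the expected trade-off, and we determine the optimal effort that results from it. None of our algorithms needs reliable multicast, stable storage, or access to the round number after a restart.

An adversary is *$(q,f)$-bounded* if it causes at most $f$ restarts and never crashes some $q\ge1$ processors. The adversaries of [3] are the case $f=0$. An adversary is *$(\Delta,f)$-restricted* if it causes at most $f$ restarts and keeps some processor up through any $\Delta$ consecutive rounds. This is the kind of restriction used in [2].

Throughout, $n=t+p$, and $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $p$. A deterministic algorithm is *constructive* if its code can be generated in polynomial time. Costs are counted until completion is known, rather than until processors halt; Section 2 gives the definition and the reason for it.

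**Our results.**

**I.** We give a constructive deterministic algorithm, called Steady (Section 5). Against adaptive $(q,f)$-bounded adversaries its effort is $\tilde O(n+\sqrt{fpn/q})$, with $f$ and $q$ unknown. If they are known, then for any $w$ with $n+f\le w\le\sqrt{fpn/q}$ it can be tuned to use work $\tilde O(w)$ and $\tilde O(fpn/(qw))$ messages.

**II.** We give a constructive deterministic algorithm, called Harmonic, for adaptive $(3,f)$-restricted adversaries with unknown $f$ (Section 6). It has work $\tilde O(n+f)$ and sends $\tilde O(n+fp)$ messages. This removes reliable multicast from the result of [2], at the price of polylogarithmic factors.

**III.** We give a randomized algorithm, called Recruit, for oblivious $(q,f)$-bounded adversaries with known $f$ (Section 7). For any $w\ge n+f$, it can be tuned to use expected work $\tilde O(w)$ and $\tilde O(n+f+fpn^2/(qw^2))$ expected messages.

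**IV.** We prove corresponding lower bounds for $t\ge p$ (Section 8). Suppose that an algorithm, possibly randomized, has expected work at most $W$ and expected communication at most $M$ against $(q,f)$-bounded adversaries. If $f\le W\le c\,pt/q$, for a small constant $c>0$, then
$$W\,(M+p)=\Omega(fpt/q)\quad\text{(adaptive)},\qquad W^2\,(M+p)=\Omega(fpt^2/q)\quad\text{(oblivious)}.$$
Against restricted adversaries with constant $\Delta$, deterministic algorithms that cannot read the round number after a restart need effort $\Omega(p\min\{f,t\})$.

| Adversary | Algorithms | Range | Optimal effort | For $t=f=p$, $q=1$ |
|---|---|---|---|---|
| bounded, adaptive | deterministic or randomized | $f\le pt/q$ | $\tilde\Theta(t+\sqrt{fpt/q})$ | $\tilde\Theta(p^{3/2})$ |
| bounded, oblivious | randomized, $f$ and $q$ known | $f\le pt/q$ | $\tilde\Theta(t+f+(fpt^2/q)^{1/3})$ | $\tilde\Theta(p^{4/3})$ |
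| restricted, constant $\Delta\ge3$ | deterministic, no round numbers | $f\le t$ | $\tilde\Theta(t+fp)$ | $\tilde\Theta(p^2)$ |

*Table 1. The effort of Do-All with restarts for $t\ge p$, as determined in this paper.*

Both deterministic algorithms rest on one communication protocol (Theorem 1). At its lowest rate, each operational processor places $O(\log p)$ calls per round. Whenever any $k$ processors stay up together for $(p/k)\operatorname{polylog}p$ rounds, all of them exchange their data, however the others crash and restart. This holds for all $k$ at once, and nobody needs to know when such an interval begins.

**Previous and related work.** Do-All was introduced by Dwork, Halpern and Waarts [8]. Available processor steps were defined by Kanellakis and Shvartsman [14] and brought to message passing by De Prisco, Mayer and Yung [7].

For permanent crashes, Chlebus et al. [3] obtained effort $O(t+p^{1.77})$, which Georgiou, Kowalski and Shvartsman [12] improved to $O(t+p^{1+\varepsilon})$. Chlebus and Kowalski [5] solved gossip with polylogarithmic time and near-linear communication. Recently, Fischer and Gelles [9] completed $p$ tasks in $O(\log p)$ rounds of all-to-all communication with short messages, when at most a constant fraction of the processors crash.

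For restarts, the algorithm of [2] has work $O((t+p\log p+f)\min\{\log p,\log f\})$ and communication $O(t+p\log p+fp)$, where $f$ counts failures. Georgiou and Kowalski [11] gave a competitive analysis of dynamically arriving tasks under crashes and restarts. Georgiou, Gilbert and Kowalski [10] studied continuous gossip under such failures, bounding the messages per round in terms of the total number of processors. For effort we need a cost proportional to the number of *operational* processors. The book [13] surveys the area.

We use several earlier ideas. Flooding within a low-diameter core of an expander, and treating the informing of a processor as a task, are taken from [3]. Collecting and then disseminating over graphs of varying degree is standard in fault-tolerant gossip [5, 12]. Lemma 1 is a variant of a lemma of Chlebus, Kowalski and Shvartsman [6]. Scheduling by private permutations goes back to Anderson and Woll [1], and explicit schedules based on expanding graphs appear in [4, 15]. Our secured tasks play the role of the fully verified tasks of [9]. The doubling of polls in Section 7 follows [2].

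**Document structure.** Section 2 describes the model, and Section 3 develops the communication protocol. Section 4 presents and analyzes a generic algorithm, which Sections 5 and 6 instantiate. Section 7 gives the randomized algorithm. Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Models and Technical Preliminaries

There are $p\ge2$ processors, with identifiers in $[p]=\{1,\dots,p\}$. They know $p$ and $t$. We write $\lg$ for the binary logarithm and $H_m$ for the $m$th harmonic number.

**Synchrony and communication.** In a round, an operational processor does the following in order: it performs at most one task, sends messages, receives the messages sent to it in that round, and computes. As in [3], the network is complete and a message may hold an entire local state.

**Failures.** All processors start in round 1. A processor may crash at any point of a round. An arbitrary subset of its messages of that round is then delivered, and it receives nothing. Afterwards it is *down*, and messages sent to it are lost.

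A crashed processor may be restarted at the beginning of any later round. It then knows only its code, its identifier, and that it has been restarted.

A *session* lasts from a start or restart through the next crash, if there is one. Sessions that begin in round 1 are *original*, and the others are *restarted*. A processor is *operational* in every round of a session, and *up* in all of them except the round of the crash.

**Adversaries.** An *adaptive* adversary sees the execution so far, including the messages being sent in the current round. An *oblivious* adversary fixes in advance all crashes and restarts, and the destinations that each crashing processor can reach. With $f$ restarts there are at most $p+f$ crashes.

**Correctness and termination.** At the end of a round, a processor that is up may *declare* that all tasks have been performed. Declarations must be true in every execution that the adversary's constraints allow, for all outcomes of any random choices.

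A processor restarted after the others have halted would have nobody to ask, and would have to start over. We therefore count costs until the problem is solved, as in [13].

The *guardians* at the end of a round are the processors that have not crashed so far. Under restricted adversaries, they also include all restarted processors that were up in the last two rounds. In either case there is always a guardian. An execution *terminates* in the first round $T$ at whose end every guardian has declared.

**Performance metrics.** Work is the sum, over rounds $1,\dots,T$, of the number of operational processors. Communication is the number of messages sent in these rounds, whether or not they are delivered. Our lower bounds hold even if costs are counted only through the first declaration by any processor.

## 3 Graphs and Communication

We use explicit $a$-expanding graphs, a notion due to Pippenger [16].

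**Fact 1** (Ta-Shma, Umans and Zuckerman [17]). *For all $1\le a\le p$, one can construct in polynomial time a graph on $[p]$ of maximum degree $(p/a)\operatorname{polylog}p$ in which any two disjoint sets of $a$ nodes are joined by an edge.*

Let $\ell=\lfloor\lg p\rfloor$. For $0\le i\le\ell$, let $G_i$ be this graph for $a=2^i$. Let $N_i(v)$ consist of $v$ and its neighbors in $G_i$, and let $N_i(A)=\bigcup_{v\in A}N_i(v)$. For some integer $\gamma=\operatorname{polylog}p$ we have
$$|N_i(v)|\le\gamma p/2^i, \tag{1}$$
$$|A|\ge2^i\ \Longrightarrow\ \big|[p]\setminus N_i(A)\big|<2^i. \tag{2}$$
In particular, $N_0(v)=[p]$. Put $D=2(\ell+1)$.

**Lemma 1.** *For every set $K$ of $k\ge1$ nodes, there are an index $i$ and a set $C\subseteq K$ such that $2^i>k/10$, $|C|\ge\max\{2^i,4k/5\}$, and any two nodes of $C$ are at distance at most $D$ in $G_i[K]$.*

**Proof:** If $k\le4$, take $i=0$ and $C=K$. Otherwise let $a=2^i$ be the largest power of two not exceeding $k/5$. We claim that some ball of radius at most $i$ in $G_i[K]$ has at least $a$ nodes.

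Suppose not. Then around any node of any induced subgraph of $G_i[K]$, the balls fail to double at some radius below $i$. This gives a ball $B$ with $|B|<a$ whose closed neighborhood in that subgraph has fewer than $2|B|$ nodes.

Starting with $G_i[K]$, repeatedly choose such a ball and delete its closed neighborhood. Stop as soon as the union $A$ of the chosen balls has at least $a$ nodes. Then $|A|<2a$, so fewer than $4a$ nodes have been deleted. At least $a$ nodes remain, and none of them is adjacent to $A$. This contradicts (2), proving the claim.

Enlarge the radius of the large ball by one, and call the result $C$. By (2), $|C|>k-a\ge4k/5\ge a$. ∎

**The exchange protocol.** The *state* of processor $v$ consists of a set $\mathrm{Data}_v$ and two arrays $\mathrm{Heard}_v$ and $\mathrm{Told}_v$ indexed by $[p]$. When a session begins, the set is empty and all array entries are $-\infty$. An application may add items to $\mathrm{Data}_v$.

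Array entries are round numbers. They are only ever compared with each other, so they can be stored as ages ("$x$ rounds ago"). The actual round number is therefore not needed.

Every message carries its sender's state as of the beginning of the round. The recipient merges it into its own state, by union and entrywise maximum. One state *dominates* another if merging the second into the first changes nothing.

To *call* a processor means to send it a request. A processor answers each request it receives in the next round. Every session is divided, from its own beginning, into *steps* of two rounds. Each step has an integer *rate* $r\in[1,p]$.

> **A step of processor $v$ at rate $r$, in rounds $s$ and $s+1$**
>
> 1. At the beginning of round $s$, set $\theta\leftarrow\min_u\mathrm{Heard}_v[u]$.
> 2. For every $i\le\ell$, call the $r$ members of $N_i(v)$ with the least $\mathrm{Heard}_v$ entries and the $r$ members with the least $\mathrm{Told}_v$ entries. Call all of $N_i(v)$ if it has fewer than $r$ members. Break ties by identifier.
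> 3. At the end of round $s+1$, merge the answers. Then, for every processor $u$ that was called, whether or not it answered, raise $\mathrm{Heard}_v[u]$ to at least $s$ and $\mathrm{Told}_v[u]$ to at least $\theta$.

A step causes at most $4r(\ell+1)$ messages, answers included. The next lemma explains what the entries mean.

**Lemma 2.** *Let $u$ be up throughout rounds $b,\dots,e$. Consider any state held by any processor by the end of round $e$.*

(a) *If it has $\mathrm{Heard}[u]\ge b$, then it dominates the state of $u$ at the beginning of round $b$.*

(b) *If it has $\mathrm{Told}[u]\ge b$, then in one of the rounds $b,\dots,e$, processor $u$ received a state with all Heard entries at least $b$.*

**Proof:** Trace the entry back through merges to the step that created it, in rounds $s$ and $s+1\le e$. The caller was up in both rounds.

In case (a), $s\ge b$. So $u$ received the request, and the caller merged its answer. Later merges preserve domination.

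In case (b), $s>\theta\ge b$. The request was delivered, and it is the required message. ∎

Define
$$g=42\gamma(\ell+1)(D+1),\qquad \sigma_r(k)=g\Big\lceil\frac{p}{kr}\Big\rceil .$$
Note that $g$ is polylogarithmic in $p$.

**Theorem 1.** *Suppose that some $k$ processors are up, and use rates at least $r$, throughout an interval $I$ of $\sigma_r(k)$ rounds. Then, for any two processors $u$ and $w$ that are up throughout $I$, the set $\mathrm{Data}_u$ at the end of $I$ contains the set $\mathrm{Data}_w$ at the beginning of $I$.*

**Proof:** Let $b$ be the first round of $I$ and let $K$ be the set of the $k$ processors. Take $i$ and $C$ from Lemma 1. Put $h=2\lceil10\gamma p/(kr)\rceil+1$. Any $h$ consecutive rounds of $I$ contain $\lceil10\gamma p/(kr)\rceil$ complete steps of each $v\in K$.

*Clearing a neighborhood.* Fix one of the two arrays, a threshold, and $h$ consecutive rounds. Suppose that every call of $v\in K$ in these rounds raises the called processor's entry to at least the threshold. Suppose also that initially at most $10\gamma p/k$ members of $N_j(v)$ have entries below the threshold. Since the least entries are called first, no such member remains after the $h$ rounds. We say that $v$ *clears* $N_j(v)$. For $j=i$, the size condition always holds, by (1) and $2^i>k/10$.

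*Flooding.* Apply this to Heard, with $j=i$ and with the first of the $h$ rounds as the threshold. By Lemma 2(a), a state crosses any edge of $G_i[K]$ within $h$ rounds. So within $I$, the state of each member of $C$ dominates the states that all members of $C$ had $Dh$ rounds earlier.

*A sweep.* Call $(D+1)h$ consecutive rounds an epoch. Fix one of the arrays. Suppose that from some round on, every call by a member of $C$ raises the called processor's entry to at least $b$. We show that $\ell+1$ epochs later, all entries of this array are at least $b$ at all members of $C$.

Let $R$ be the set of indices whose entry is below $b$ at some member of $C$. This set never grows. If every member of a set $C'\subseteq C$ clears its $N_j$-neighborhood in the first $h$ rounds of an epoch, then by flooding $R$ is disjoint from $N_j(C')$ at the end of the epoch.

In the first epoch, every $v\in C$ clears $N_i(v)$. Afterwards $|R|<2^i$, by (2).

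Now suppose that an epoch begins with $|R|<2^{j+1}$, where $0\le j<i$. By symmetry of the graphs and (1),
$$\sum_{v\in[p]}|N_j(v)\cap R|=\sum_{x\in R}|N_j(x)|\le2\gamma p .$$
So at most $k/5$ processors $v$ have $|N_j(v)\cap R|>10\gamma p/k$. The other members of $C$ clear their $N_j$-neighborhoods, and there are at least $3k/5\ge2^j$ of them. By (2), the epoch ends with $|R|<2^j$. Hence $R$ is empty after $i+1$ epochs.

*Two sweeps.* The hypothesis of a sweep holds for Heard from round $b$ on. After that sweep, every member of $C$ has $\theta\ge b$, so the hypothesis holds for Told. The two sweeps take $2(\ell+1)(D+1)h\le\sigma_r(k)$ rounds.

Thus some state has $\mathrm{Told}[u]\ge b$ by the end of $I$. By Lemma 2(b), $u$ received during $I$ a state with $\mathrm{Heard}[w]\ge b$. By Lemma 2(a), that state contains the data of $w$. ∎

## 4 Algorithm Design

### 4.1 The generic algorithm

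Add fewer than $p$ dummy tasks so that the tasks form $\lceil t/p\rceil$ *batches* of size $p$. Index each batch by $[p]$. The *level* of a task with index $x$, for processor $v$, is the largest $i$ such that $x\in N_i(v)$. Processor $v$ orders the tasks first by batch, then by decreasing level, and then by index.

> **Generic algorithm for processor $v$**
>
> Run the exchange protocol, with $\mathrm{Data}_v$ as the set of tasks known to be complete.
>
> In each round, perform the first task not in $\mathrm{Data}_v$, if there is one. Add it to $\mathrm{Data}_v$ at the end of the round.
>
> Declare when $\mathrm{Data}_v$ contains all tasks, and continue the exchange protocol.

A task enters a Data set only after it has been performed. Hence declarations are true under any pattern of failures.

It remains to choose the rates. We use two instantiations.

- **Steady$(r)$:** every step has rate $r$.
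- **Harmonic:** original sessions use rate 1, and the $j$th step of a restarted session has rate $\lceil p/j\rceil$. In particular, the first step after a restart calls every processor.

The rest of this section applies both to Steady against a bounded adversary and to Harmonic against a $(3,f)$-restricted adversary.

### 4.2 Blocks

A task is *secured* at the end of a round if it is in the Data set of every guardian. Termination occurs when all tasks are secured.

An *$r$-block* consists of $k\ge1$ sessions and an interval of $3\sigma_r(k)$ rounds throughout which they are up and use rates at least $r$. Its *weight* is $k\sigma_r(k)$, which satisfies
$$g\max\{k,p/r\}\le k\sigma_r(k)\le2gp. \tag{3}$$

**Lemma 3.** *A secured task stays secured. Moreover, in every block:*

(a) *after the first third, each member knows all tasks that were secured before the block;*

(b) *each task known to a member after the second third is secured at the end of the block.*

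**Proof:** Consider Steady. The set of guardians only shrinks, so secured tasks stay secured. Part (a) follows from Theorem 1, applied to the first third with $w$ a processor that never crashes. Part (b) follows from Theorem 1 applied to the last third, since every guardian at its end was up throughout it.

Consider Harmonic. A new guardian at the end of round $s+1$ was restarted in round $s$ and called everyone. Some processor was up in rounds $s-1,s,s+1$. It was a guardian at the end of round $s$, and it answered the call. So secured tasks stay secured.

Part (a) follows because every member of the block is a guardian after the first third. For (b), take a guardian at the end of the block. If it was up throughout the last third, apply Theorem 1. Otherwise its first step lies within the last third, and every member of the block answered it. ∎

Next we bound the redundant work in blocks. Different blocks may have entirely different members and rates.

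**Lemma 4.** *Any collection of blocks whose intervals are disjoint and end before round $T$ has total weight $\tilde O(n)$.*

**Proof:** Record the pair $(v,y)$ whenever a member $v$ of one of the blocks performs task $y$ in that block's second third. By Lemma 3(b), no member knows all tasks during the second third, because the block ends before $T$. So the number of records equals the total weight. By Lemma 3, no pair is recorded twice.

Fix a batch and a level $i$. We count the recorded pairs $(v,y)$ in which $y$ belongs to this batch and has level $i$ for $v$. For $i=\ell$ there are at most $p\cdot\gamma p/2^\ell\le2\gamma p$ of them.

Let $i<\ell$. Call a block *early* if at least $2^{i+1}$ tasks of the batch are unsecured at its end. The early blocks form a prefix of the collection. We count in three groups.

*Early blocks.* Let $R$ be the set of unsecured tasks of the batch after the last early block. Suppose that a pair $(v,y)$ is recorded in an early block. The tasks of the batch in $N_{i+1}(v)$ precede $y$ in the order of $v$, so $v$ knew them all. By Lemma 3(b), none of them is in $R$. Thus $v\notin N_{i+1}(R)$, and by (2) there are fewer than $2^{i+1}$ such processors $v$. By (1), they contribute at most $2\gamma p$ pairs.

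*The first block that is not early.* It contributes at most $2gp$ pairs, by (3).

*Later blocks.* By Lemma 3(a), the task $y$ lies in a fixed set of fewer than $2^{i+1}$ tasks. Each has level $i$ for at most $\gamma p/2^i$ processors. This gives at most $2\gamma p$ pairs.

Summing over batches and levels gives $O(\lceil t/p\rceil\,gp\log p)=\tilde O(n)$. ∎

It remains to bound the work outside blocks. An interval that contains no block cannot contain many long sessions, and this is where the square root comes from.

**Lemma 5.** *Let $\mathcal F$ be a family of sessions that use rates at least $r$ through round $T$, and let $m$ of them be restarted. Their total work is*
$$\tilde O\Big(n+f+\sqrt{mTp/r}\Big).$$

**Proof:** Partition rounds $1,\dots,T$ greedily into *windows*. A window ends as soon as it contains an $r$-block of sessions from $\mathcal F$, or when round $T$ is reached. So if $j$ sessions of $\mathcal F$ are up through $x$ consecutive rounds of a window, not including its last round, then
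$$x<3\sigma_r(j)\le3g+\frac{3gp}{jr}. \tag{4}$$

Cut the sessions at window boundaries into *pieces*. A piece of length at least $a$ is up in its first $a-1$ rounds, and these do not include the last round of the window.

*Pieces that begin with their window.* In each window but the last, choose an $r$-block of $\mathcal F$ with the largest number $k$ of members. Since $\sigma_r$ is nonincreasing, at most $k$ sessions of $\mathcal F$ are up throughout the window. If $z$ crashes occur in the window, then at most $k+z$ pieces begin with it.

By (4), the $j$th longest of these pieces has length at most $3\sigma_r(j)$. Their total length is therefore
$$O\big(g(k+z)+(gp/r)\log p\big).$$
By (3), this is $O(gz)$ plus $O(\log p)$ times the weight of the chosen block. In the last window the total is $O(gp\log p)$. By Lemma 4, the sum over all windows is $\tilde O(n+f)$.

*The other pieces.* Each of these begins with a restart. Suppose that a window of length $d$ has $m'$ of them. Let the $j$th longest have length $a\ge2$, and put $x=\lfloor a/2\rfloor$.

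Divide the first $d-1$ rounds of the window into consecutive cells of $x$ rounds, discarding any remainder. Since $a-1\ge2x-1$, each of the $j$ longest pieces is up throughout some cell. There are at most $d/x$ cells, so at least $jx/d$ sessions are up throughout one of them. By (4),
$$x<3g+\frac{3gpd}{jxr}.$$
Hence $a=O(g+\sqrt{gpd/(jr)})$. Summing over $j\le m'$ gives $O(gm'+\sqrt{gpdm'/r})$.

Over all windows, $\sum d=T$ and $\sum m'\le m\le f$. The Cauchy–Schwarz inequality completes the proof. ∎

## 5 An Algorithm Optimized for Effort

**Theorem 2.** *Algorithm Steady$(r)$ is constructive and deterministic. Against any adaptive $(q,f)$-bounded adversary, it terminates in $\tilde O(n/q)$ rounds, with*
$$\mathcal W=\tilde O\Big(n+f+\sqrt{\tfrac{fpn}{qr}}\Big),\qquad \mathcal M=O(r\,\mathcal W\log p).$$

**Proof:** Take $q$ processors that never crash. They form $\lfloor(T-1)/(3\sigma_r(q))\rfloor$ consecutive blocks that end before $T$, each of weight $q\sigma_r(q)$. Lemma 4 and (3) give $qT=\tilde O(n)$.

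The bound on work is Lemma 5 for the family of all sessions. The bound on messages holds because each step causes $O(r\log p)$ messages. ∎

**Corollary 1.** *Against adaptive $(q,f)$-bounded adversaries, Steady$(1)$ has effort $\tilde O(n+\sqrt{fpn/q})$. If $f$ and $q$ are known and $n+f\le w\le\sqrt{fpn/q}$, then a suitable rate gives work $\tilde O(w)$ and communication $\tilde O(fpn/(qw))$.*

**Proof:** For the first claim, if $f\le pn/q$ then $f\le\sqrt{fpn/q}$, and Theorem 2 applies. Otherwise use $\mathcal W\le pT=\tilde O(pn/q)$.

For the second claim, take $r=\lceil fpn/(qw^2)\rceil$. This is at most $p$, because $w^2\ge fn$. ∎

## 6 An Algorithm Optimized for Work

We now allow every processor to crash. Algorithm Harmonic spends $\tilde O(p)$ extra messages on each restart, and spreads them over the session so that short sessions communicate quickly.

**Theorem 3.** *Algorithm Harmonic is constructive and deterministic. Against any adaptive $(3,f)$-restricted adversary, with $f$ unknown, it has work $\tilde O(n+f)$ and communication $\tilde O(n+fp)$.*

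**Proof:** We first show that $T\le n+f$. Take a guardian at the end of round $T-1$ that does not know all tasks. If its session was restarted in round $s$, then it received an answer from a session that was up in rounds $s-1,s,s+1$. That session began earlier and completed its own first step.

Continue backwards in this way until an original session is reached. The resulting chain has at most $f$ handovers. Along it, the Data set grows in every round, except possibly for one round per handover. Hence $T-1-f<n$.

Next we partition the sessions into $O(\log p)$ families, measuring lengths through round $T$.

- For each $j$, one family consists of the restarted sessions whose length is less than $p$ and lies in $[2^j,2^{j+1})$. They have at most $2^j$ steps, so their rates are at least $r=\lceil p/2^j\rceil$.
- One further family consists of the original sessions and the restarted sessions of length at least $p$. For it we take $r=1$.

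In every family, each restarted session has length at least $p/r$. So a family with work $w$ and $m$ restarted sessions satisfies $mp/r\le w$. Lemma 5 gives
$$w=\tilde O\big(n+f+\sqrt{Tw}\big),$$
and therefore $w=\tilde O(n+f)$. Summing over the families bounds the work.

The rates of a restarted session add up to at most its number of steps plus $pH_p$. So $\mathcal M=\tilde O(\mathcal W+fp)=\tilde O(n+fp)$. ∎

## 7 A Randomized Algorithm

An oblivious adversary cannot react by crashing a processor as soon as it has been found. Algorithm Recruit uses this: restarted processors stay silent, and a leader finds them by sampling. The algorithm has a parameter $\rho\in(0,1]$.

**Fact 2** (Chlebus and Kowalski [5]). *Gossip can be solved deterministically under any number of permanent crashes, in $O(\log^3p)$ rounds with $O(p\log^4p)$ messages. At the end, every surviving processor knows the input of every surviving processor.*

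**Choosing a leader.** Only original sessions take part in this, and restarted sessions ignore its messages. Each original draws a uniform *priority* from $[p^4]$, with ties broken by identifier, and the originals gossip their priorities. Each then lists the originals whose priorities it knows, in decreasing order of priority and ending with itself.

The remaining time is divided into *cycles* of two rounds. In each cycle, an original polls the first $m$ entries of its list, where initially $m=1$, and deletes those that do not answer. If none answers, it doubles $m$. Otherwise it resets $m$ to 1. It becomes the *leader* when it is first on its own list.

**A reign.** A new leader treats all tasks as outstanding. In its first cycle it addresses every processor. In each later cycle, it addresses those that reported in the preceding cycle, and *invites* every other processor independently with probability $\rho$.

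Each addressed or invited processor is sent an independent, uniformly random outstanding task. It performs the task and reports in the second round of the cycle. When every task has been reported, the leader declares and notifies all processors, which then declare too.

The reign ends with this notification or with the leader's crash. Declarations are always true. If the leader survives the notification, the execution terminates.

Put $Y=2(t+pH_p)$.

**Lemma 6.** *Fix the priorities and the choices of an oblivious $(q,f)$-bounded adversary. The expected work during a reign is $O(Y+f+\sqrt{fY/\rho})$. The expected number of messages during it, apart from polling, is $O(Y+f+\rho pY/q)$.*

**Proof:** We may assume that the leader does not crash, since a crash only cuts the reign short. Let $y_c$ be the number of processors that are sent a task in cycle $c$ and are up throughout that cycle.

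Suppose that $u$ tasks are outstanding. The tasks of these $y_c$ processors are independent and uniform, so the expected number of distinct ones is at least $u(1-e^{-y_c/u})\ge\min\{u,y_c\}/2$.

Consider the potential $u+pH_{\min\{u,p\}}$. Its expected decrease is at least $y_c/2$. This is immediate if $u\ge y_c$. If $u<y_c\le p$, it holds because each completed task lowers the potential by at least $p/u$. Therefore, from any point of the reign on,
$$\mathbb E\Big[\sum_cy_c\Big]\le Y, \tag{5}$$
where the sum runs over the remaining cycles.

Every original that is up throughout cycle $c$ is counted in $y_c$. So $y_c\ge q$, and the expected number of cycles is at most $Y/q$. Each report not counted by $y_c$ comes from a processor that crashes in that cycle. This proves the bound on messages.

By (5), the expected work of originals is $O(Y)$. Cycles in which a session is operational but not up throughout contribute $O(p+f)$ work. It remains to count the *units*: the pairs of a restarted session and a cycle throughout which it is up.

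Put $B=512(Y+\sqrt{fY/\rho})$. Split the cycles greedily into *stages*, ending a stage once it contains at least $B$ units. The stages do not depend on the leader's random choices. Each contains at most $B+p$ units, and there may be a final, unending stage with fewer than $B$. It suffices to show that a reign that reaches a complete stage ends within it with probability at least $1/2$.

By (5) and Markov's inequality, the sum of the $y_c$ over the stage reaches $4Y$ with probability at most $1/4$. Since $y_c\ge1$, this settles stages with at least $4Y$ cycles.

In a shorter stage, let session $i$ have $a_i<4Y$ units. Toss the invitation coins for all processors and all cycles of the stage in advance. Let $\xi_i$ indicate that the coin of session $i$ succeeds in one of its first $\lceil a_i/2\rceil$ units. The $\xi_i$ are independent, and $\Pr(\xi_i=1)\ge\min\{1,\rho a_i\}/4$.

If the reign outlasts the stage, then the sum of the $y_c$ over the stage is at least $V=\sum_i\xi_ia_i/2$. The sessions with $\rho a_i\ge1$, or else the remaining ones, hold at least $B/2$ units. Using Cauchy–Schwarz in the second case, we get
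$$\mathbb EV\ge\frac18\sum_ia_i\min\{1,\rho a_i\}\ge\min\Big\{\frac B{16},\frac{\rho B^2}{32f}\Big\}\ge32Y .$$
Also $\operatorname{Var}V\le2Y\,\mathbb EV$. By Chebyshev's inequality, $V\ge4Y$ with probability at least $3/4$. So the reign outlasts the stage with probability at most $1/2$. ∎

**Theorem 4.** *Let $f\ge1$ be known, and let $w\ge n+f$. Against oblivious $(q,f)$-bounded adversaries, Recruit with $\rho=fn/w^2$ has expected work $\tilde O(w)$ and expected communication $\tilde O(n+f+fpn^2/(qw^2))$. If $q$ is also known, a suitable $w$ gives expected effort $\tilde O(n+f+(fpn^2/q)^{1/3})$.*

**Proof:** Call the surviving original of highest priority the *top*. It is on every surviving original's list, so no other processor can be the leader. Unless it crashes, a new top becomes the leader within $O(\log p)$ cycles, by doubling.

Priorities collide with probability at most $p^{-2}$. This adds $O(1)$ to the two expectations below, so assume that they form a uniformly random order. Number the originals from the last to crash to the first, beginning with those that never crash.

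The $j$th original can become the top only if it has the highest priority among the first $j$. So the expected number of tops is at most $H_p$.

A poll of size $m>1$ follows the deletion of $m/2$ entries that all outrank the top. For the $j$th original, these entries outrank all of the first $j$ originals, and the expected number of such processors is less than $p/j$. So polling costs $O(1)$ messages per original per cycle, plus $O(pH_p)$ in expectation.

The gossip and the gaps between reigns cost $\tilde O(p)$ in expectation. The expected work of originals during reigns is $\tilde O(n)$ by (5), so polling costs $\tilde O(n)$. Summing Lemma 6 over the reigns gives both bounds. For effort, take $w=n+f+(fpn^2/q)^{1/3}$. ∎

## 8 Lower Bounds

### 8.1 Bounded adversaries

In this subsection, algorithms may know $f$ and $q$, share random bits, and read the round number after a restart.

**Theorem 5.** *There is a constant $c>0$ with the following property. Let $t\ge p$. Suppose that an algorithm has expected work at most $W$ and expected communication at most $M$, where $f\le W\le c\,pt/q$.*

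(a) *If these bounds hold against all adaptive $(q,f)$-bounded adversaries, then $M+p=\Omega\big(fpt/(qW)\big)$.*

(b) *If they hold against all oblivious $(q,f)$-bounded adversaries, then $M+p=\Omega\big(fpt^2/(qW^2)\big)$.*

We first describe the adversaries and prove a lemma about them. Every task must be performed, so $W\ge t$. If $W>c\,ft/q$, then both right-hand sides are $O(p)$ and there is nothing to prove. So assume $W\le c\min\{p,f\}\,t/q$. This implies $q\le cp$ and $f\ge1/c$. Set
$$\tau=\Big\lceil\frac{100W}f\Big\rceil,\qquad J=\Big\lfloor\frac t{8q\tau}\Big\rfloor,\qquad\lambda=\frac f{2(p-q)J},\qquad\beta=\lambda+\frac q{p-1}.$$
For small $c$ we have $J\ge1$ and
$$\beta=O\Big(\frac{qW}{pt}\Big),\qquad\beta\le\frac14. \tag{6}$$

**The adversaries.** Choose a uniformly random set $Q$ of $q$ processors, which never crash. Crash all others at the very beginning of round 1. The following rounds form $J$ *periods* of $\tau$ rounds each. By the end of the last period, the members of $Q$ can have performed at most $q(1+J\tau)\le t/4$ tasks.

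For each processor $u$ and period $i$, draw an independent bit $\xi(u,i)$ that equals 1 with probability $\lambda$. The slot $(u,i)$ is *occupied* if $u\notin Q$ and $\xi(u,i)=1$. The number $X$ of occupied slots is binomial with mean $f/2$. By Chebyshev's inequality, $f/4\le X\le f-1$ with probability at least $0.99$.

If $X>f$, nobody is restarted. Otherwise, for each occupied slot $(u,i)$, processor $u$ is restarted at the beginning of period $i$. It crashes in the last round of that period, after its messages are delivered. Such a session is a *guest*.

A guest is *exposed* when a message is first sent, in either direction, between it and another operational processor. We count exposures and messages only through the round of the first declaration.

This completes the oblivious adversary. The adaptive adversary does one more thing: it crashes each guest in the round of its exposure, and delivers none of the guest's messages of that round.

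Fix either adversary. By Markov's inequality, we can fix the algorithm's random bits so that its expected work is at most $3W$ and its expected communication is at most $3M$. From now on, probabilities refer only to $Q$ and $\xi$. Let $A_j$ be the event that some processor declares by the end of period $j$.

**Lemma 7.** *If $\Pr(A_j)\le1/8$, then the expected number of exposed guests in periods $1,\dots,j$ is at most $120\beta M$.*

**Proof:** Fix a slot $(u,i)$ with $i\le j$, and condition on $u\notin Q$. Let $E_0$ and $E_1$ be the executions with $\xi(u,i)=0$ and $\xi(u,i)=1$, all other choices being equal.

Let $G$ be the event that at most $f-1$ other slots are occupied. The guest $(u,i)$ exists in $E_1$ exactly when $G$ holds. In that case, the other processors send the same messages in $E_0$ and $E_1$ through the round in which the guest is exposed.

Until its exposure, the guest follows a fixed *solo run*, in which it hears from nobody. It cannot declare during this time. Indeed, its view would be the same if it were the only guest, and then at most $t/4+\tau<t$ tasks would have been performed.

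Define three quantities for the slot:

- $L$ is the number of messages to other processors in the solo run;
- $a$ is the probability that $G$ holds and, in $E_0$, a counted message is sent to $u$ in period $i$;
- $x$ is the expected number of counted messages sent by the guest in $E_1$.

A given processor other than $u$ is operational in period $i$ with probability at most $\beta$. So the probability $\pi$ that the guest is exposed in $E_1$ satisfies $\pi\le a+\min\{1,\beta L\}$. We claim that
$$\pi\le4a+32\beta x. \tag{7}$$

This is trivial if $a>1/4$. Otherwise put $L'=\min\{L,\lfloor1/(4\beta)\rfloor\}$, and consider four bad events:

1. $G$ fails. This has probability at most $0.01$.
2. There is a declaration in $E_0$ by the end of period $i$. This has probability at most $\Pr(A_j)/(1-\beta)\le1/6$.
3. The event defining $a$ occurs. This has probability at most $1/4$.
4. One of the first $L'$ destinations of the solo run is operational in period $i$. This has probability at most $1/4$.

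With probability more than $1/4$, none of them occurs. Then the guest sends its first $L'$ messages in $E_1$, and they are counted. So $x\ge L'/4$, and $\min\{1,\beta L\}\le8\beta L'\le32\beta x$. This proves (7).

Summing over the slots, the bound on expected communication gives
$$\sum\Pr(u\notin Q)(1-\lambda)\,a\le3M,\qquad\sum\Pr(u\notin Q)\,\lambda\,x\le3M .$$
The expected number of exposed guests is $\sum\Pr(u\notin Q)\lambda\pi$. By (7), it is at most $24\lambda M+96\beta M\le120\beta M$. ∎

**Proof of Theorem 5:** (a) Under the adaptive adversary, no message is ever delivered between a guest and another processor. Suppose that some processor declares within the $J$ periods. Its view is unchanged if we omit all guests other than itself. In the resulting execution, at most $t/4+\tau<t$ tasks have been performed, a contradiction. So $\Pr(A_J)=0$, and Lemma 7 applies with $j=J$.

Suppose that $120\beta M\le f/32$. Then with probability at least $1/2$, there are at least $f/4$ guests and at most $f/8$ of them are exposed. Each unexposed guest contributes $\tau$ to the work. The expected work is then at least $f\tau/16>3W$, a contradiction. Hence $M=\Omega(f/\beta)$, and (6) gives (a).

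(b) Suppose that $\Pr(A_J)\le1/8$. Then with probability at least $3/4$, at least $f/4$ guests each contribute $\tau$ to the work. The expected work then exceeds $3W$, which is impossible. So there is a first period $j$ with $\Pr(A_j)>1/8$.

Let $Z$ be the number of exposed guests in periods $1,\dots,j$. Period $j$ has at most $\lambda p$ guests in expectation. Applying Lemma 7 to the earlier periods, we get
$$\mathbb EZ\le120\beta(M+p).$$

Now suppose that $A_j$ occurs. Omit every unexposed guest other than the first processor to declare. This changes no remaining processor's view through the declaration. All tasks must have been performed in the new execution, so $t\le t/4+(Z+1)\tau$. Since $\tau\le t/8$, this gives $Z\ge t/(2\tau)$.

Therefore $\mathbb EZ\ge t/(16\tau)$, and $M+p=\Omega(t/(\beta\tau))$. Now (b) follows from (6) and $\tau\le101W/f$. ∎

**Corollary 2.** *Let $t\ge p$ and $f\le pt/q$. Against adaptive $(q,f)$-bounded adversaries, the optimal effort is $\tilde\Theta(t+\sqrt{fpt/q})$, for deterministic and randomized algorithms alike. Against oblivious ones, the optimal expected effort with $f$ and $q$ known is $\tilde\Theta(t+f+(fpt^2/q)^{1/3})$.*

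**Proof:** The upper bounds are Corollary 1 and Theorem 4. For the lower bounds, let an algorithm have expected effort at most $E$. Then $E\ge t$.

We first show that $E=\Omega(f)$. If $q>p/8$, this follows from $f\le8t$. Otherwise keep $q$ processors up and crash the rest at once. In every later round, restart the rest and crash them before they act, until $f$ restarts have been used. Nobody can declare before round $t/q$, so the work is at least $\min\{f,(p-q)(t/q-1)\}=\Omega(f)$.

If $E+f>c\,pt/q$, then $E=\Omega(pt/q)$, which implies both bounds. Otherwise apply Theorem 5 with $W=E+f=O(E)$ and $M=E\ge p$. ∎

### 8.2 Restricted adversaries

We return to the model of Section 2, in which a restarted processor does not know the round number. The next theorem shows that the effort of Harmonic is optimal among deterministic algorithms, up to polylogarithmic factors, when $t\ge p$ and $f\le t$.

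**Theorem 6.** *Let $\Delta$ be a constant and let $t\ge p$. Every deterministic algorithm without access to round numbers after restarts has effort $\Omega(p\min\{f,t\})$ against $(\Delta,f)$-restricted adversaries.*

**Proof:** We may assume that $p$ is large. Each processor has two solo runs in which it hears from nobody, one original and one restarted. The latter does not depend on the time of the restart.

Put $m=\lfloor t/16\rfloor$. By averaging, some task $x$ is performed in the first $m$ rounds of at most $p/8$ of these $2p$ runs.

Let $P(u)$ be the set of destinations of the first $\lfloor p/16\rfloor$ messages in the restarted solo run of $u$. At most $p/4$ processors belong to $p/4$ or more of the sets $P(u)$. Call a processor *eligible* if it is not one of those, and neither of its solo runs performs $x$ in the first $m$ rounds. At least $5p/8$ processors are eligible.

The adversary immediately crashes all processors except an eligible one, the *incumbent*. It lets each incumbent $v$ run until its session is $\lceil m/2\rceil$ rounds old. It then treats each of the next $\lfloor m/(2\Delta)\rfloor$ intervals of $\Delta$ rounds as follows.

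If the solo run of $v$ sends at least $p/4$ messages in the interval, the adversary does nothing. Otherwise it picks an eligible $u\ne v$ such that $v$ does not address $u$ in the interval and $v\notin P(u)$. There are at least $5p/8-p/4-p/4-1>0$ candidates. It restarts $u$ at the beginning of the interval, and there are two cases.

- The solo run of $u$ sends at least $\lfloor p/16\rfloor$ messages within $\Delta$ rounds. The adversary crashes $u$ in the round in which it reaches this number, and delivers none of its messages of that round.
- Otherwise, $u$ and $v$ do not communicate in the interval. The adversary crashes $v$ at the very beginning of the next round, and $u$ becomes the incumbent.

Successive incumbents are up together for $\Delta$ rounds, so the restriction is respected. Every session follows its solo run, so $x$ is not performed and nobody declares.

Each restart can be charged either to $\Omega(p)$ messages, or to the $\lceil m/2\rceil=\Omega(p)$ rounds of work of the outgoing incumbent. The adversary stops when it has used $f$ restarts, or when an incumbent survives all of its $\Omega(t)$ intervals. In the first case the effort is $\Omega(fp)$. In the second, each of those intervals costs $\Omega(p)$ messages, so the effort is $\Omega(tp)$. ∎

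## 9 Conclusion and Discussion

Restarts raise the effort of Do-All by a polynomial factor. With $t=f=p$ and one processor that never crashes, the optimal effort is $\tilde\Theta(p^{3/2})$ against adaptive adversaries and $\tilde\Theta(p^{4/3})$ against oblivious ones. In both cases, near-linear work requires a near-quadratic number of messages.

The generic algorithm starts a batch only after it knows that all earlier batches are complete. If Data also stores the results of tasks, a batch may depend on the batches before it. So Theorems 2 and 3 also apply to simulating $d$ steps of a deterministic $p$-processor parallel computation, with $t=pd$.

Several questions remain open. We have not optimized the polylogarithmic factors, and it would be useful to remove them from the term $t$. Our lower bounds assume $t\ge p$ and no stable storage. The adaptive trade-off is matched only from the work-optimal point to the effort-optimal point, and not where communication is smaller than work. Finally, our messages carry whole states, and the trade-off between work and the number of bits sent is unknown.
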